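# Throughput-Optimal Scheduling with Flow-Level Dynamics in General Networks of Exchangeable Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scheduling when flows arrive, transfer a finite file and leave. We give one parameter-free causal scheduler for networks with general interference, multihop routing, mobility, unobserved user types, and channels that are correlated across users and time. We assume exchangeable flows, a stationary network, i.i.d. arrival counts, observable current channels, a rule for serving one flow alone, and some moment bounds. Suppose that any scheduler, even one that knows the entire future, keeps the time-averaged mean backlog bounded at some arrival rate. Then, at every smaller rate, ours keeps a fractional moment of the backlog bounded in time average. With a third-moment bound and a dependence condition that covers finite-state Markov common fading, it keeps the mean bounded as well. That bound is polynomial in the clairvoyant backlog, the inverse slack, and the moment and dependence parameters. The degree is an absolute, though very large, constant.

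## I. Introduction

For a fixed set of queues, the MaxWeight or back-pressure algorithm [1] achieves maximum throughput under general interference constraints, without statistical knowledge. This guarantee is lost when flows arrive and depart [2]. A finite flow that is neglected accumulates no backlog, so nothing tells the scheduler to correct its allocation.

Liu, Ying and Srikant [3] restored the guarantee for one base station with independent channels. In their workload-based scheduling with learning (WSL), each flow learns its best rate from its own channel history. This determines the number of slots that the flow needs.

Other structured settings have also been treated. There are results for multichannel downlinks [4], for delay-driven and best-rate rules in one cell [5], [6], and for age-based rules with persistent and dynamic flows [7]. MaxWeight also fails through poor spatial reuse, which can be addressed by partitioning space into regions [8]. Random admissible-set scheduling in continuous space is analyzed in [9], and discretized MaxWeight for jobs with continuously distributed requirements in [10]. In these last two models the constraints do not vary with time. Neely [11] allows arbitrary channels and mobility, but for a fixed collection of queues.

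To our knowledge, there is no flow-level counterpart of the general theorem of [1]. The obstacle is that workload is no longer a property of one flow. The cost of a transmission depends on which other flows could share or use the slot. A flow must learn these costs within its finite lifetime, and then decide how to split and route its file. It may share its channel statistics with no other flow.

This paper gives such a counterpart. The contributions are as follows.

- We formulate a model whose main structural assumptions are stationarity and exchangeability of the flows. We derive a necessary condition for stability that applies even to clairvoyant schedulers (Theorem 1).
- We propose *back-pressure with learning* (BPL). Each flow is released at a random time, and the role of queue length is played by a learned probability that the flow is in a given state. This probability does build up when the flow is neglected.
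- Under moment assumptions, BPL keeps a fractional moment of backlog and delay bounded at every rate below the clairvoyant capacity (Theorem 2). No mixing or ergodicity is needed.
- Under an additional dependence condition and a third-moment bound, BPL is throughput-optimal in the sense of bounded mean backlog, with a polynomial bound (Theorem 3 and Corollary 4). In such networks, knowledge of the statistics, the user types and the future adds no capacity.

Several ingredients come from earlier work. These are the comparison of a quadratic potential with an offline schedule [11], [12], shadow queues [13], random release times [14] and service in batches [15]. We also use the description-length argument of adaptive data analysis [16], and a second-moment argument similar to [17]. The new step is a counterfactual update that keeps a separate shadow for every finite flow consistent with its true state, although the flows interact.

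## II. Basic Model

**Traffic Model:** Time is slotted and the system starts empty. At the start of slot $t=1,2,\dots$, a number $A(t)$ of flows arrive. The $A(t)$ are i.i.d., with mean $\lambda>0$ and finite third moment. Flows are numbered in order of arrival.

Flow $i$ has a finite set $\mathcal Q_i$ of active states and an initial state $f_i\in\mathcal Q_i$. It leaves as soon as it reaches the terminal state $0$. For a single-hop flow the state is the residual size. For a multihop flow it records where the bits are.

**Network Model:** A *move* $(i,q,q')$ takes flow $i$ from $q\in\mathcal Q_i$ to $q'\in\mathcal Q_i\cup\{0\}$. A *schedule* is a finite set of moves of distinct flows. The schedules that are feasible in slot $t$ form a random family $\mathcal E(t)$, which contains the empty schedule and is closed under taking subsets. In each slot the scheduler executes one feasible schedule whose moves start from the current states of flows that are present.

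The family $\mathcal E(t)$ is exogenous. It is defined for all flows, present or not, just as a channel exists whether or not it carries traffic. The *data* of a set of flows consist of their static descriptions, including $\mathcal Q_i$ and $f_i$, and of the feasible schedules that involve only those flows. All data are independent of the arrival counts.

**Information Model:** A *causal* scheduler observes, in each slot, that slot's data of the flows that are present. This includes moves from states that a flow does not occupy, which in a wireless network follow from the channel states. A *clairvoyant* scheduler knows all data and all arrivals in advance.

**Assumptions:** The following two conditions hold throughout.

**(A1)** The law of the data is invariant under finite permutations of the flows and under shifts of time.

**(A2)** There is a causal *solo rule* that serves one flow using only that flow's data. Started in slot $t$, it finishes flow $i$ within $\tau_i(t)$ slots, whatever the flow's state. The integer $\tau_i(t)$ is a fixed function of the data of flow $i$ from slot $t$ on. The event $\{\tau_i(t)\le r\}$ depends only on slots $t,\dots,t+r-1$, and $t+\tau_i(t)$ is nondecreasing in $t$.

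For a single-hop flow, the solo rule transmits at the available rate, and $\tau_i(t)$ is the time needed for the whole file. A multihop flow can resend its file hop by hop along a default route.

The next condition is used only where stated.

**(A3)** There is $\kappa\ge1$ such that, for all $j$ and $t$,
$$\Pr(F\cap F')\le\kappa\Pr(F)\Pr(F')$$
whenever $F$ is determined by the data of flows $1,\dots,j$ before slot $t$, and $F'$ by the data of the other flows from slot $t$ on.

**Examples:** Give the flows i.i.d. sizes and stationary private processes, such as positions and fading, with any dependence in time. Add i.i.d. stationary cross-gain processes for pairs of flows and a stationary common process, with all these sources independent. Any time-invariant, subset-closed feasibility test that ignores flow labels, such as an SINR test, satisfies (A1). Suppose also that the test uses current values and that the common process is an irreducible finite Markov chain with stationary law $\pi$. Then (A3) holds with $\kappa=1/\min_c\pi_c$.

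The downlink of [3], including its long-lived flows, is obtained by treating everything that arrives in one slot as one flow. The channels of the long-lived users form the common process, and $\kappa=1$. In this encoding a user reports its channel until the whole compound flow is finished.

**Stability:** Let $N(t)$ be the number of flows present at the start of slot $t$. Let $\Delta(t)$ be the age of the oldest one, or zero if there is none. A scheduler *supports* the traffic with backlog $D_0<\infty$ if
$$\sup_H\frac1H\sum_{t=1}^H\mathbb E N(t)\le D_0 .$$
The *clairvoyant capacity* $\lambda^*$ is the supremum of the rates of the arrival processes, as above, that some clairvoyant scheduler supports.

## III. Back-Pressure with Learning

Fix $b=10^{-5}$. Time is divided into cycles. Cycle $j$ starts in slot $t_j$, where $t_1=1$ and we set $t_0=0$. Its *batch* consists of the $n$ flows that arrived in the $T=t_j-t_{j-1}$ slots $t_{j-1}+1,\dots,t_j$. Set
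$$k=\lfloor T^{1/20}\rfloor,\qquad P=\lfloor T^{1/2}\rfloor,\qquad B=\Big\lfloor\frac{T-T^{1-b}/2}{P}\Big\rfloor .$$

**Main phase:** This phase is skipped if $B=0$ or $n<2(B+1)k$. Otherwise it consists of $P$ rounds of $B$ slots, and uses the step size $\alpha=Bk/(n-k+1)\le1$.

Flows with $|\mathcal Q_i|>k$ are *set aside* and are never released in this phase. Every other flow draws an independent uniform release round $u_i\in\{1,\dots,P\}$. It also receives a *shadow* $x_i=(x_i(q))_{q\in\mathcal Q_i}$, initially zero. A flow that is unreleased or has left is treated as being in state $0$.

The weight of a move $(i,q,q')$ is $x_i(q)-x_i(q')$, where $x_i(0)=0$. Given a slot, a group of flows and a state for each, the *MaxWeight schedule* is the feasible schedule of largest total weight whose moves start from those states. Ties are broken by a fixed order on schedules.

Round $p$ has four steps.

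1. **Release.** Release the flows with $u_i=p$. Every flow that is not set aside, whether released or not, adds $1/P$ to $x_i(f_i)$.
2. **Sample.** From all $n$ flows, draw uniformly $B$ disjoint groups of $k$ flows, and $k-1$ further flows called *pilots*. Independently, draw a uniform *learning slot* of the round.
3. **Serve.** In the $s$-th slot of the round, execute the MaxWeight schedule of the $s$-th group.
4. **Learn.** For each non-pilot $i$ that is not set aside and each $q\in\mathcal Q_i$, form a hypothetical group. It consists of the pilots in their current states and flow $i$ in state $q$. Let $G_i(q)$ be the state of $i$ after this group's MaxWeight schedule in the learning slot. For pilots put $G_i(q)=q$. At the end of the round, simultaneously for all $q$, transfer a fraction $\alpha$ of $x_i(q)$ to $x_i(G_i(q))$. Mass sent to $0$ is discarded.

**Cleanup phase:** Serve the unfinished flows of the batch one at a time by the solo rule, in uniformly random order. The next cycle then begins. Every cycle lasts at least one slot. $\square$

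*Remark 1:* BPL is causal. The shadow of a departed flow affects no decision and need not be computed. No statistics, class labels or estimates of the slack are used.

*Remark 2:* A cycle requires at most $T+nkP$ MaxWeight computations, each on at most $k$ flows. Outside the $P$ learning slots, at most $k$ flows report their channels in any slot.

*Remark 3:* As in WSL, a flow learns from its own channel history. Here it learns which of its states are easy to leave in competition with the other flows.

## IV. Necessary Conditions for Stability

Fix $\epsilon\in(0,1]$ and let
$$L_m=\Big\lceil\frac{m}{(1+\epsilon)\lambda}\Big\rceil .$$
Consider a set $S$ of $m$ flows, all in their initial states. Let $z(S,t)$ be the smallest number of them left unfinished by any sequence of feasible schedules in slots $t,\dots,t+L_m-1$. Write $z_m(t)=z(\{1,\dots,m\},t)$. The following condition replaces the workload inequality of [3]:
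$$\mathbb E z_m(t)\le D\qquad\text{for all } m,t. \tag{1}$$

**Theorem 1.** *Suppose that a clairvoyant scheduler supports, with backlog $D_0$, arrivals of mean $\lambda'\ge(1+2\epsilon)\lambda$ and variance $\sigma^2$. Then (1) holds with $D=\big(12D_0+\sigma^2/(2\lambda)\big)/\epsilon$.*

*Proof.* By stationarity we may take $t=1$. Write $L=L_m$, and let $A_s'$ be the number of arrivals in the first $s$ slots of the supported system. Restricting the clairvoyant schedule to flows $1,\dots,m$ gives
$$z_m(1)\le N(s+1)+(m-A'_s)^+\qquad\text{for } s\le L .$$
For $(1-\epsilon/6)L\le s\le L$ we have $d:=\lambda's-m\ge\epsilon\lambda L/2$. Since $y^+\le(y+d)^2/(4d)$, the last term has mean at most $\sigma^2/(2\epsilon\lambda)$. There are more than $\epsilon L/6$ such integers $s$, and the corresponding values of $\mathbb EN(s+1)$ sum to at most $2LD_0$. Averaging over $s$ proves the claim. $\square$

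## V. Throughput Optimality of BPL

We first explain the design. A flow with a uniform release time enters service, in expectation, at a constant rate. Its shadow therefore behaves like the queues of a long-lived flow.

Along any sequence of moves that finishes flow $i$, the weights sum to $x_i(f_i)$. This holds however much foresight was used to choose the moves. Condition (1) thus provides enough weight to offset the mass added in Step 1, and the shadows remain small. The main difficulty is that the shadows influence the true states, and the true states influence the shadows. The pilots confine the second influence to a small amount of information.

From now on, $C$ denotes constants that depend only on the distribution of $A(1)$.

**Theorem 2.** *Assume (A1), (A2), (1), and $\mathbb E[|\mathcal Q_1|+\tau_1(1)^2]\le\Lambda$. Under BPL, for every $H$,*
$$\frac1H\sum_{t=1}^H\mathbb E\big[(N(t)+\Delta(t))^b\big]\le C\big(\Lambda+D+\epsilon^{-2/b}\big). \tag{2}$$

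*Proof.* The proof rests on two facts.

- For large $T$, the main phase finishes all but a polynomially small fraction of the batch (Appendix A).
- The cleanup phase then usually takes less time than the main phase saves (Appendices B and C).

Long cycles therefore tend to be followed by shorter ones. The complete drift argument is in Appendix C. $\square$

By (2), the expected fraction of time during which the backlog or the oldest age exceeds $y$ is $O(y^{-b})$, uniformly in the horizon.

**Theorem 3.** *Assume (A1)–(A3), (1), and $\mathbb E[|\mathcal Q_1|+\tau_1(1)^3]\le\Lambda$. Under BPL, for every $H$,*
$$\frac1H\sum_{t=1}^H\mathbb E\big[N(t)+\Delta(t)\big]\le C\Big(\frac{\kappa(\Lambda+D)}{\epsilon}\Big)^{6/b}. \tag{3}$$

The proof is in Appendix D. The network enters (3) only through $\kappa$, $\Lambda$, $D$ and $\epsilon$.

**Corollary 4.** *Assume (A1), (A2), $\mathbb E|\mathcal Q_1|<\infty$ and $\lambda<\lambda^*$. If $\mathbb E\tau_1(1)^2<\infty$, then the left side of (2) is bounded in $H$. If (A3) holds and $\mathbb E\tau_1(1)^3<\infty$, then BPL supports the traffic.*

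*Proof.* Some rate $\lambda'>\lambda$ is supported. Apply Theorem 1 with small $\epsilon$, and then Theorem 2 or 3. $\square$

No scheduler supports a rate above $\lambda^*$, so the second statement is throughput optimality.

## VI. An Example

Using ages as weights does not solve the general problem. Consider one cell that serves one user per slot. Arrivals are Bernoulli and every file has five bits. All users see the same rate, which is $2$ or $3$ with equal probability, independently across slots.

The delay-based rule maximizes age times rate, so here it serves flows in order of arrival. A file takes three slots if its first two rates both equal $2$, and two slots otherwise. The mean is $9/4$, so the rule is unstable for $\lambda>4/9$.

Now split every file into a two-bit piece and a three-bit piece, and send each piece in a slot of the matching rate. This gives two queues, each served with probability $1/2$, and supports every $\lambda<1/2$. By Corollary 4, BPL supports all these rates without being told about the split.

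## VII. Conclusions and Discussions

Under the stated assumptions, per-flow learning recovers the generality of the MaxWeight theorem in networks with flow-level dynamics. We close with the limitations of the result.

### A. The size of the bounds

The exponents and constants are very large and have not been optimized. The theorems establish capacity and polynomial dependence, but give no useful numerical delay estimate. BPL is centralized, and its MaxWeight subproblems can be computationally hard.

### B. The assumptions

Without (A3) we prove only a fractional moment bound. Stationarity is used only in Theorem 1 and to bound the moments of $\tau_1(t)$ uniformly in $t$. Theorems 2 and 3 therefore also hold for nonstationary networks in which (1) and the moment bounds hold at every $t$. Exchangeability excludes flows whose channels depend on their own arrival times.

## Appendix A: The Main Phase

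Let $T_0=C_0\epsilon^{-1/b}$, where $C_0$ is large and depends only on the distribution of $A(1)$. Call $(T,n)$ *regular* if $T\ge T_0$ and $|n-\lambda T|\le T^{2/3}$. In that case the main phase is not skipped, $PB\ge T/3$, $n$ is within a constant factor of $T$, and $\alpha\le Ck/P$.

In this appendix $(T,n)$ is regular and **all data are fixed**. Expectations are over the scheduler's choices and auxiliary sampling. Label the batch $1,\dots,n$. In the vector notation below, a flow that is set aside has no active states and has $f_i=0$.

Let $\mathbf 1_q$ be the unit row vector of an active state $q$, and let $\mathbf 1_0=0$. Just after Step 1 of round $p$, let $Y_i(p)$ be the state in which flow $i$ is treated, let $y_i(p)=\mathbf 1_{Y_i(p)}$, and let $x_i(p)$ be the shadow. A superscript $+$ denotes the value at the end of the round. Put $x_i(P+1)=x_i^+(P)$ and $y_i(P+1)=y_i^+(P)$.

Step 4 reads
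$$x_i^+(p)=x_i(p)K_i(p),\qquad K_i(p)=(1-\alpha)\mathrm{Id}+\alpha G_i(p),$$
where row $q$ of the substochastic matrix $G_i(p)$ is $\mathbf 1_{G_i(q)}$. For the analysis we continue this recursion after a flow has left. We always have $\|x_i\|_1\le1$. Let $\hat x_i$ be the probability law that agrees with $x_i$ on active states and puts the remaining mass on $0$.

The *record* of a round consists of its learning slot, its pilots and their states. Let $\Xi_p$ list the records of the rounds before $p$. By induction, $\Xi_p$ determines $K_i(s)$ for $s<p$ and $x_i(s)$ for $s\le p$, for every $i$.

Let $\mathcal F_p$ be generated by all release rounds and all choices before round $p$. Flow $i$ belongs to a served group with probability $Bk/n$. It is a non-pilot with probability $(n-k+1)/n$. Conditioned on either event, its slot and its $k-1$ partners, real or hypothetical, are uniform. Since $\alpha(n-k+1)/n=Bk/n$,
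$$\mathbb E[y_i^+(p)\mid\mathcal F_p]=\mathbb E[y_i(p)K_i(p)\mid\mathcal F_p]. \tag{4}$$

**Lemma 5.** *Let $p\le P+1$, and let $\Xi'$ be any random list of at most $k$ (flow, state) pairs. With $\delta=Ck^{-5/2}$,*
$$\sum_i\mathbb E\big\|\mathbb E[y_i(p)\mid\Xi_p,\Xi']-x_i(p)\big\|_1\le n\delta .$$

*Proof.* Let $v_i(p)$ be the column vector of signs of the difference inside the norm. Put $v_i(s)=K_i(s)v_i(s+1)$ for $s<p$. These vectors are functions of $(\Xi_p,\Xi')$, and
$$\|v_i(s)\|_\infty\le1,\qquad\|v_i(s)-v_i(s+1)\|_\infty\le2\alpha .$$
We must bound $\mathbb E\sum_i(y_i(p)-x_i(p))v_i(p)$. Define the martingale differences
$$\xi_i(s)=y_i^+(s)-\mathbb E[y_i^+(s)\mid\mathcal F_s],\qquad
\zeta_i(s)=\mathbb E[y_i(s)K_i(s)\mid\mathcal F_s]-y_i(s)K_i(s).$$
By (4), $y_i^+=y_iK_i+\xi_i+\zeta_i$. Unrolling the recursions gives
$$\sum_i(y_i(p)-x_i(p))v_i(p)=X(v)+\sum_i\sum_{s<p}\zeta_i(s)v_i(s+1), \tag{5}$$
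where
$$X(v)=\sum_i\sum_{s\le\min(p,P)}\big(1_{\{u_i=s\}}-\tfrac1P\big)\mathbf 1_{f_i}v_i(s)+\sum_{s<p}\sum_i\xi_i(s)v_i(s+1).$$

*Step 1: the term $X(v)$.* Fix a deterministic array $v$ with entries in $[-1,1]$. Reveal the $u_i$ one at a time. Then, in each round, reveal the $Bk$ members of the served groups one at a time, followed by the pilots and the learning slot. This expresses $X(v)$ as the final value of a martingale started at zero.

Revealing $u_i$ gives an increment of size at most $2$. For a group member, couple the continuations of two candidate values by transposing them. At most two groups and $2k$ flows are affected, so the increment has size at most $4k$. Pilots and learning slots give no increment. The squared increment bounds sum to at most $4n+16PBk^3\le CTk^3$. The Azuma–Hoeffding inequality now gives
$$\mathbb Ee^{\theta X(v)}\le e^{C\theta^2Tk^3}\qquad\text{for all }\theta .$$

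The pair $(\Xi_p,\Xi')$ takes at most $\big(T(n(k+1)+1)^k\big)^{P+1}\le e^{CPk^2}$ values, since $\ln T\le Ck$. The random array $v$ therefore lies in a fixed set of at most this size. Bounding $X(v)$ by its maximum over that set gives
$$\mathbb EX(v)\le C\sqrt{Tk^3\cdot Pk^2}\le Ck^{5/2}T^{3/4}.$$

*Step 2: the last term of (5).* We have $\|\zeta_i(s)\|_2\le2\alpha$. By orthogonality and $|\mathcal Q_i|\le k$, the partial sums $\bar\zeta_i(s)=\sum_{r\le s}\zeta_i(r)$ satisfy $\mathbb E\|\bar\zeta_i(s)\|_1\le2\alpha\sqrt{kP}$. Summation by parts gives
$$\Big|\sum_{s<p}\zeta_i(s)v_i(s+1)\Big|\le\|\bar\zeta_i(p-1)\|_1+2\alpha\sum_{s<p-1}\|\bar\zeta_i(s)\|_1 .$$
Summed over $i$, the mean is at most $n(1+2\alpha P)\,2\alpha\sqrt{kP}\le Ck^{5/2}T^{3/4}$.

Since $T^{1/4}\ge k^5$, both bounds are at most $Cnk^{-5/2}$. $\square$

**Lemma 6.** *Let $I=(I_1,\dots,I_k)$ be distinct flows drawn uniformly and independently of the run. Given $(\Xi_p,I)$, consider the conditional law of $(Y_{I_j}(p))_{j\le k}$. Its expected total variation distance from $\bigotimes_j\hat x_{I_j}(p)$ is at most $2k\delta$.*

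*Proof.* Couple the coordinates one at a time. The distance is at most the sum over $j$ of the expected distance between $\hat x_{I_j}(p)$ and the law of $Y_{I_j}(p)$ given $\Xi_p$, $I$ and the preceding states.

Let $\Xi'$ list $I_1,\dots,I_{j-1}$ with their states. Given $(\Xi_p,\Xi')$, the remaining indices are independent of the run, and $I_j$ is uniform on at least $n/2$ flows. By Lemma 5, the $j$-th term is at most $2\delta$. $\square$

Let $m$ be the largest power of two with $m^8\le k$. Then $m\ge T^{1/160}/C$. Given the shadows, let $W_t$ be the expected weight of the MaxWeight schedule in slot $t$ for a uniform group of $k$ flows, with states $Y_i$ drawn independently from $\hat x_i$.

**Lemma 7.** *Assign to each $m$-subset $S$ of the batch a schedule $e(S)\in\mathcal E(t)$ that moves only flows of $S$ that are not set aside. Then $W_t$ is at least the average weight of $e(S)$, minus $2/m$.*

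*Proof.* Delete from $e(S)$ the moves of negative weight and the moves $(i,q,q')$ with $x_i(q)<m^{-2}$. This loses weight at most $1/m$. Let $w_S\in[0,m]$ be the remaining weight.

Fix the group, and for each of its $m$-subsets put
$$\rho_S=\prod_{(i,q,q')\in e(S)}\frac{1_{\{Y_i=q\}}}{x_i(q)} .$$
Then $\mathbb E\rho_S=1$ and $\mathbb E\rho_S\rho_{S'}\le m^{2|S\cap S'|}$. Let $\bar\rho$ be the average of the $\rho_S$. A given set of $j$ flows lies in a uniform $S'$ with probability at most $(m/k)^j$, so
$$\mathbb E\bar\rho^{\,2}\le\sum_j\binom mj\Big(\frac{m^3}k\Big)^j\le e^{m^4/k}\le1+2m^{-4}.$$
Hence $\mathbb E(\bar\rho-1)^+=\frac12\mathbb E|\bar\rho-1|\le m^{-2}$.

Let $w^*$ be the maximum weight. If $\rho_S>0$, then $e(S)$ starts from the drawn states, so $w_S\le\min(w^*,m)$. The average of $\rho_Sw_S$ is therefore at most $w^*+m(\bar\rho-1)^+$. Take expectations over the states and then over the group. $\square$

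**Proposition 8.** *Let $U$ be the set of flows unfinished after the main phase. Let $J$ be the total number of active states in the batch, including those of flows set aside. Let $\bar z(t)$ be the average of $z(S,t)$ over the $m$-subsets of the batch, and let $Z$ be its sum over the slots of the main phase. Then*
$$\mathbb E|U|\le\frac Jk+\frac{Cn}m+C\sqrt{\frac{J(Z+n)}m}. \tag{6}$$

*Proof.* Let $\Phi(p)=\sum_i\|x_i^+(p)\|_2^2$ and $\Phi(0)=0$. Fix a round $p$, and write $x_i=x_i(p)$ and $\gamma_i(q)=x_i(q)-x_i(G_i(q))$. A MaxWeight schedule has no move of negative weight, so $\gamma_i(q)\in[0,1]$. Expanding the squares gives
$$\Phi(p)-\Phi(p-1)\le\frac2P\sum_ix_i(f_i)-2\alpha\sum_{i,q}x_i(q)\gamma_i(q)+4n\alpha^2. \tag{7}$$

*Step 1: the middle term.* Let $I$ be as in Lemma 6. Let $g_t\in[0,1]$ be the mean weight of the move of $I_k$ in the MaxWeight schedule of slot $t$, when its state is drawn from $\hat x_{I_k}$ and its partners have their true states. The count that gave (4) shows that
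$$\mathbb E\,\alpha\sum_{i,q}x_i(q)\gamma_i(q)=k\sum_t\mathbb Eg_t ,$$
where $t$ ranges over the round. By Lemma 6, drawing the partners' states independently from their shadows changes $\mathbb Eg_t$ by at most $2k\delta$. After that change, symmetry gives the value $\mathbb EW_t/k$. Thus
$$\mathbb E\,\alpha\sum_{i,q}x_i(q)\gamma_i(q)\ge\sum_t\mathbb EW_t-2Bk^2\delta. \tag{8}$$

*Step 2: comparison with clairvoyant schedules.* Write $L=L_m$ and take a window of $L$ slots inside the round, starting in slot $s$. For each $m$-subset $S$, choose schedules that attain $z(S,s)$. Keep only the moves of flows that finish and are not set aside.

The weights are constant during the round and telescope along each flow's path. The total weight is therefore at least $\sum_{i\in S}x_i(f_i)-z(S,s)$. Applying Lemma 7 in each slot gives
$$\sum_{t=s}^{s+L-1}W_t\ge\frac mn\sum_ix_i(f_i)-\bar z(s)-\frac{2L}m .$$
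There are $B-L+1$ windows, each slot lies in at most $L$ of them, and $W_t\ge0$. Hence
$$\sum_tW_t\ge\frac{(B-L+1)m}{Ln}\sum_ix_i(f_i)-\frac1L\sum_t\bar z(t)-\frac{2B}m. \tag{9}$$
For regular $(T,n)$,
$$P(B-L+1)\ge T(1-T^{-b}),\qquad Ln/m\le T(1-\epsilon/2+T^{-b}).$$
Since $T\ge T_0$, the first coefficient in (9) is at least $1/P$.

*Step 3: summation.* Combine (7)–(9) and sum over the rounds:
$$\mathbb E\Phi(P)\le\frac{2Z}L+\frac{4PB}m+4PBk^2\delta+4nP\alpha^2\le\frac{C(Z+n)}m .$$
By the Cauchy–Schwarz inequality, the final shadow mass is at most $\sqrt{J\Phi(P)}$. By Lemma 5 with $p=P+1$, the expected number of released but unfinished flows exceeds the expected shadow mass by at most $n\delta$. At most $J/k$ flows were set aside. This proves (6). $\square$

## Appendix B: The Cleanup Phase

**Lemma 9.** *Fix the data and $U$. Suppose that the cleanup phase starts in slot $s$ and lasts $\Gamma$ slots. For each integer $r\ge1$ there is a random variable $V_r\ge0$ such that $\Gamma>2r$ implies $|U|V_r\ge r^2$, and*
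$$\mathbb EV_r\le\frac1r\sum_{i=1}^n\sum_{t=s}^{s+2r-1}\tau_i(t)^2 .$$

*Proof.* Generate the random order from independent labels $\theta_i$, uniform on $(0,r)$. Define delayed starting times recursively by
$$s_i=s+\lfloor\theta_i\rfloor+\sum_{j\in U:\ \theta_j<\theta_i}\tau_j(s_j).$$
By induction and the monotonicity in (A2), flow $i$ actually finishes before slot $s_i+\tau_i(s_i)$.

Let $U'=\{i\in U:s_i<s+2r\}$ and $V_r=\sum_{i\in U'}\tau_i(s_i)^2$. The delayed schedule idles for fewer than $r$ slots. So $\Gamma>2r$ implies $\sum_{i\in U'}\tau_i(s_i)\ge r$, and the Cauchy–Schwarz inequality gives $|U|V_r\ge r^2$.

Now fix all labels except $\theta_i$. The predecessors of $i$ have the same starting times as if $i$ were absent. Hence $s_i-\lfloor\theta_i\rfloor$ is nondecreasing in $\theta_i$, and different values of $\lfloor\theta_i\rfloor$ give different values of $s_i$. It follows that $\Pr(s_i=t)\le1/r$ for every $t$, which proves the bound on $\mathbb EV_r$. $\square$

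## Appendix C: Proof of Theorem 2

Let $\mathcal D_j$ be generated by the data of the flows $j+1,j+2,\dots$, and let $\mathcal T=\bigcap_j\mathcal D_j$. The following fact is standard [18]. We include its short proof.

**Lemma 10.** *Given $\mathcal T$, the flows are exchangeable, and the data of disjoint finite sets of flows are independent.*

*Proof.* Events in $\mathcal T$ are invariant under finite permutations, which gives exchangeability. Let $X$ and $X'$ be bounded functions of the data of two disjoint finite sets, and let $F\in\mathcal T$. Let $X_j$ be $X$ evaluated on flows numbered above $j$. For large $j$,
$$\mathbb E[XX'1_F]=\mathbb E[X_jX'1_F]=\mathbb E\big[X_j\,\mathbb E[X'\mid\mathcal D_j]\,1_F\big].$$
By reverse martingale convergence, the right side differs by $o(1)$ from
$$\mathbb E\big[X_j\,\mathbb E[X'\mid\mathcal T]\,1_F\big]=\mathbb E\big[X\,\mathbb E[X'\mid\mathcal T]\,1_F\big].$$
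This proves conditional independence. $\square$

**Step 1: bounds for one cycle.** Define
$$\Psi(t)=1+\mathbb E\Big[|\mathcal Q_1|+\tau_1(t)^2+\sum_{j\ge0}2^{-j/2}z_{2^j}(t)\ \Big|\ \mathcal T\Big].$$
By (1), $\mathbb E\Psi(t)\le1+\Lambda+4D$.

Consider cycle $j$. Let $\mathcal H$ be generated by $\mathcal T$, the times $t_1,\dots,t_j$ and the earlier batch sizes. These times and sizes depend only on earlier arrivals, earlier random choices and the data of earlier batches. Given $\mathcal H$, the batch size $n$ is therefore a sum of $T$ independent arrival counts. By Lemma 10, given $\mathcal H$ and $n$, the batch has the law of flows $1,\dots,n$ given $\mathcal T$.

Let $M\le T-T^{1-b}/2$ be the length of the main phase, which is determined by $(T,n)$. Put $\psi(r)=\sum_{t=t_j}^{t_j+r-1}\Psi(t)$ and $a=1/640$. For regular $(T,n)$,
$$n\le C\psi(M),\qquad\mathbb E[J\mid\mathcal H,n]\le C\psi(M),\qquad\mathbb E[Z\mid\mathcal H,n]\le\sqrt m\,\psi(M).$$
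Proposition 8 and the Cauchy–Schwarz inequality then give
$$\mathbb E[|U|\mid\mathcal H,n]\le C\psi(M)\,m^{-1/4}\le C\psi(M)\,T^{-a}.$$
For every $(T,n)$, Lemma 9 gives $\mathbb E[V_r\mid\mathcal H,n]\le n\psi(M+2r)/r$. Applying Markov's inequality to $nV_r$ and to $\sqrt{|U|V_r}$, we obtain
$$\Pr(\Gamma>2r\mid\mathcal H,n)\le n^2\psi(M+2r)\,r^{-3}, \tag{10}$$
and, for regular $(T,n)$,
$$\Pr(\Gamma>2r\mid\mathcal H,n)\le C\psi(M+2r)\,T^{(1-a)/2}\,r^{-3/2}. \tag{11}$$
If $T\ge T_0$, Chebyshev's inequality shows that $(T,n)$ fails to be regular with probability at most $CT^{-1/3}$.

**Step 2: the drift.** Fix $H$ and suppose $t_j\le H$. Let $\ell$ be the number of slots of the cycle that lie in $[1,H]$. Call the cycle *calm* if $\psi(\ell)\le\ell^{1+2b}$. We claim that
$$\mathbb E[\ell^{1+2b}1_{\rm calm}\mid\mathcal H]\le T^{1+2b}-\tfrac18T^{1+b}+CT_0^2. \tag{12}$$
Put $R=4T^{1+5b}$, so that $R^{1+2b}\le CT^{1+8b}$.

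*Case I: $\ell>R$.* Let $y=2^iR$ with $i\ge0$, and let $r=\lfloor y/4\rfloor$. Suppose that the cycle is calm and $y<\ell\le2y$. Then $M+2r<\ell$, so $\Gamma>2r$ and $\psi(M+2r)\le(2y)^{1+2b}$. The last inequality is determined by $\mathcal H$ and $n$.

By (10) and $\mathbb E[n^2\mid\mathcal H]\le CT^2$, this situation has probability at most $CT^2y^{2b-2}$. Multiplying by $(2y)^{1+2b}$ and summing over $i$ gives a contribution of at most $CT^2R^{4b-1}\le CT$.

*Case II: $\ell\le R$ and $T<T_0$.* The contribution is at most $R^{1+2b}\le CT_0^2$.

*Case III: $\ell\le R$ and $T\ge T_0$.* Let $r=\lfloor T^{1-b}/8\rfloor$. If $\ell\le M+2r$, then $\ell\le T-T^{1-b}/4$, and so
$$\ell^{1+2b}\le T^{1+2b}-\tfrac14T^{1+b}.$$
Otherwise $\Gamma>2r$, and calmness implies $\psi(M+2r)\le CT^{1+8b}$. By (11), this has probability at most $CT^{-1/3}+CT^{10b-a/2}$. It contributes at most $CT^{1+18b-a/2}\le CT$.

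Since $CT\le\frac18T^{1+b}+C'$ for a constant $C'$, these cases prove (12).

**Step 3: summation.** Sum over the at most $H$ cycles with $t_j\le H$, writing $T_j$, $n_j$ and $\ell_j$ for their parameters. For the cycles that are not calm, the values $\ell_j^{1+2b}$ sum to at most $\sum_{t\le H}\Psi(t)$.

We have $T_1=1$, and $T_{j+1}=\ell_j$ for every cycle except the last. The differences $\ell_j^{1+2b}-T_j^{1+2b}$ therefore telescope to $\ell_{\rm last}^{1+2b}-1$. Inequality (12) yields
$$\mathbb E\sum_j\big(T_j^{1+b}+\ell_j^{1+b}\big)\le CH\big(\Lambda+D+\epsilon^{-2/b}\big). \tag{13}$$

Let $n_j'$ count the arrivals in the $\ell_j$ slots after $t_j$. In each slot of cycle $j$ up to $H$,
$$N(t)+\Delta(t)\le n_j+n_j'+T_j+\ell_j. \tag{14}$$
The length of a cycle does not depend on later arrivals. So, given $t_j$ and $\ell_j$, the count $n_j'$ is a sum of $\ell_j$ independent arrival counts. The same holds for $n_j$ given $t_j$ and $T_j$. Their conditional moments of order $1+b$ are at most $C\ell_j^{1+b}$ and $CT_j^{1+b}$. By (14),
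$$\sum_{t\le H}(N(t)+\Delta(t))^b\le\sum_j(n_j+n_j'+T_j+\ell_j)^{1+b}.$$
Taking expectations and using (13) proves (2). $\square$

## Appendix D: Proof of Theorem 3

Let $\Theta=\Lambda+D$. In this appendix $\ell$ is the full length of a cycle. Let $\mathbb E^\circ$ and $\Pr^\circ$ refer to a cycle with a deterministic starting slot, a deterministic $T$, and a batch with its unconditional law.

**Step 1: a moment bound.** Generate the cleanup order by restricting an independent uniform order of the whole batch. Imagine serving all $n$ flows in that order from the end of the main phase. Flow $i$ is allowed exactly $\tau_i(s_i)$ slots from its starting slot $s_i$. By monotonicity,
$$\ell\le T+\sum_i\tau_i(s_i).$$
Given $n$ and the order, the event $\{s_i=s\}$ depends only on the data of the predecessors of $i$ before slot $s$. By (A1) and (A3), the third moment of $\tau_i(s_i)$ is at most $\kappa\Lambda$. Minkowski's inequality and $\mathbb En^3\le CT^3$ give
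$$\mathbb E^\circ\ell^3\le C\kappa\Theta T^3. \tag{15}$$

**Step 2: the drift.** Let $T\ge T_0$ and $F=\{\ell>T-T^{1-b}/4\}$. Taking expectations in (11) with $r=\lfloor T^{1-b}/8\rfloor$, and adding the probability that $(T,n)$ is not regular, gives
$${\Pr}^\circ(F)\le C\Theta T^{2b-a/2}.$$
By Hölder's inequality, (15) and $(a/2-2b)/6\ge2b$,
$$\mathbb E^\circ[\ell^{5/2}1_F]\le(\mathbb E^\circ\ell^3)^{5/6}\,{\Pr}^\circ(F)^{1/6}\le C\kappa\Theta T^{5/2-2b}.$$

Now consider cycle $j$ of the actual process. Let $\mathcal H'$ be generated by $t_1,\dots,t_j$ and the earlier batch sizes. Apart from arrivals and random choices, each atom of $\mathcal H'$ depends only on earlier flows before slot $t_j$. The new cycle depends only on later flows from slot $t_j$ on. By (A3), the conditional mean of any nonnegative function of the new cycle is at most $\kappa$ times its mean under $\mathbb E^\circ$. Hence, for $T\ge T_0$,
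$$\mathbb E[\ell^{5/2}\mid\mathcal H']\le T^{5/2}-\tfrac14T^{5/2-b}+C\kappa^2\Theta T^{5/2-2b}.$$

Let $T_*=C(\kappa^2\Theta/\epsilon)^{1/b}$ with $C$ large. For $T\ge T_*$, the right side is at most $T^{5/2}-T^2/8$. For $T<T_*$, inequality (15) bounds the conditional mean by $C\kappa^2\Theta T_*^{5/2}$. Thus, for every $T$,
$$\mathbb E[\ell^{5/2}\mid\mathcal H']\le T^{5/2}-\tfrac18T^2+C(\kappa\Theta/\epsilon)^{6/b}.$$

**Step 3: summation.** Sum over the cycles with $t_j\le H$. All expectations are finite, since $T_j\le H$ for these cycles. Telescoping as in Appendix C gives
$$\mathbb E\sum_j(T_j^2+\ell_j^2)\le CH(\kappa\Theta/\epsilon)^{6/b}.$$
Inequality (14), now used with the second moments of $n_j$ and $n_j'$, proves (3). $\square$
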